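# The convergence ball of the Gauss–Newton method at a nonisolated zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a zero of a map between Euclidean spaces whose derivative, normalized at $x^*$, is $L$-Lipschitz on the ball of radius $1/L$ about $x^*$. If the derivative at $x^*$ is injective, the Gauss–Newton method is known to converge on the ball of radius $2/(3L)$. We show that this fails at nonisolated zeros. For one polynomial equation in two unknowns, an open set of initial points inside that ball can be attracted to a cycle of period two. In the other direction, we prove convergence to a zero on the ball of radius $4/(7L)$ for full row rank derivatives, and of radius $1/(2L)$ for constant rank derivatives, without Häußler's condition. Both radii exceed those of Hu, Shen and Li, and neither can be raised above $0.666/L$.

*Keywords:* Gauss–Newton method; Convergence ball; Nonisolated zero; Constant rank; Lipschitz condition

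## 1. Introduction

Let $D\subseteq\mathbb R^n$ be open and let $F:D\to\mathbb R^m$ be continuously differentiable. The Gauss–Newton method (GNM) for $F(x)=0$ is

$$x_{k+1}=G(x_k),\qquad G(x):=x-F'(x)^\dagger F(x), \tag{1.1}$$

where $\dagger$ denotes the Moore–Penrose inverse. All norms are Euclidean norms or the induced operator norms, and $B(x,r)$ is an open ball.

We ask how close to a zero $x^*$ the initial point must be for GNM to converge to some zero. Let $L>0$. We consider two hypotheses, each of which includes $F(x^*)=0$ and $B(x^*,1/L)\subseteq D$.

**(H1)** $F'(x^*)\ne0$ and, for all $x,y\in B(x^*,1/L)$,
$$\operatorname{rank}F'(x)\le\operatorname{rank}F'(x^*),\qquad \|F'(x^*)^\dagger\|\,\|F'(x)-F'(y)\|\le L\|x-y\|.$$

**(H2)** $F'(x^*)$ has full row rank and, for all $x,y\in B(x^*,1/L)$,
$$\|F'(x^*)^\dagger(F'(x)-F'(y))\|\le L\|x-y\|.$$

The conditioning of $F'$ is thus prescribed at the single zero $x^*$. For $i=1,2$, let $\rho_i$ be the largest number such that, in all dimensions and for all $F$ satisfying (H$i$), GNM is well defined and converges to a zero from each $x_0\in B(x^*,\rho_i/L)$.

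For invertible $F'(x^*)$, Rall [10] deduced the radius $(1-1/\sqrt2)/L$ from Kantorovich's theorem. The optimal radius is $2/(3L)$, due to Rheinboldt [11] and to Traub and Woźniakowski [14]. The same radius is valid and optimal under (H1) when $F'(x^*)$ is injective (cf. [4,5]).

When $F'(x^*)$ has a kernel, the zero is not isolated, and the iterates may travel along the solution set towards worse conditioned points. Local convergence in this situation was studied by Shub and Smale [12], Dedieu and Kim [3], Xu and Li [16] and Zeng [17]; see also [9]. Hu, Shen and Li [7, Corollary 4.1] proved
$$\rho_2\ge1-1/\sqrt2=0.2928\ldots,$$
and we know of no better bound. For constant rank derivatives they added Häußler's condition
$$\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\kappa\|x-y\|\quad\text{for all }x,y\in D, \tag{1.2}$$
with $0\le\kappa<1$. They then obtained convergence to a zero of $F'(\cdot)^\dagger F(\cdot)$ on the ball of radius
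$$\frac1L\Big(1-\frac1{\sqrt{2\Delta+1}}\Big),\qquad \Delta=\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}}$$
[7, Theorem 4.1]. This radius is at most $(1-1/\sqrt2)/L$ and tends to $0$ as $\kappa\to1$. The semilocal criterion from which it is derived was later refined or generalized in [1,6,8].

One might expect the true radius to be $2/(3L)$ here as well. The present paper shows that it is not, and that

$$\frac12\le\rho_1\le0.666,\qquad \frac47\le\rho_2\le0.666. \tag{1.3}$$

In particular, the radius in [7, Corollary 4.1] can be multiplied by $1.95$ but not by $2.28$. Section 3 constructs an attracting cycle whose basin meets the classical ball, and gives the upper bound in (1.3). Section 4 proves the lower bounds. The exact values of $\rho_1$ and $\rho_2$ are not determined here.

## 2. Preliminaries

We use the following standard perturbation bound (cf. [7, Proposition 2.1]).

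**Proposition 2.1.** *If $\operatorname{rank}A\le\operatorname{rank}B$ and $\|B^\dagger\|\|A-B\|<1$, then $\operatorname{rank}A=\operatorname{rank}B$ and*
$$\|A^\dagger\|\le\frac{\|B^\dagger\|}{1-\|B^\dagger\|\|A-B\|}.$$

Our examples are obtained by prescribing an orbit and then interpolating it. This way of producing worst cases is familiar from the analysis of first-order methods [13]. The interpolation theorem is due to Wells [15]; see [2, Theorem 3.4] for a short proof.

**Proposition 2.2.** *Let $M>0$, and let finitely many triples $(x_i,f_i,g_i)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy, for all $i,j$,*
$$f_j-f_i\le\tfrac12\langle g_i+g_j,x_j-x_i\rangle+\tfrac M4\|x_j-x_i\|^2-\tfrac1{4M}\|g_j-g_i\|^2.$$
*Then there is $f:\mathbb R^n\to\mathbb R$ with $M$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for each $i$.*

Denote the slack in this condition for $M=1$ by
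$$S(i,j):=\tfrac14\big(\|x_j-x_i\|^2-\|g_j-g_i\|^2\big)+\tfrac12\langle g_i+g_j,x_j-x_i\rangle-(f_j-f_i). \tag{2.1}$$

**Lemma 2.1.** *Suppose that all $x_i$ lie in $B(0,1)$ and that $S(i,j)>0$ for all $i\neq j$. Let $H_i$ be symmetric matrices with $\|H_i\|<1$. Then there is a polynomial $f$ such that $\|\nabla^2f\|<1$ on $\overline B(0,1)$ and*
$$f(x_i)=f_i,\qquad\nabla f(x_i)=g_i,\qquad\nabla^2f(x_i)=H_i\quad\text{for each }i.$$

**Proof.** The points are distinct because $S(i,j)+S(j,i)>0$. By strictness, Proposition 2.2 applies with some $M$ satisfying $\max_i\|H_i\|\le M<1$. Fix $\delta>0$. Mollifying the resulting function gives $\phi\in C^\infty$ with $\|\nabla^2\phi\|\le M$, whose values and gradients at the $x_i$ are within $\delta$ of the data.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $\Lambda$, put $\chi_i(x)=\chi(-\Lambda^{-1}\ln\|x-x_i\|)$, with $\chi_i(x_i)=1$, and add to $\phi$ the functions
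$$\tfrac12\chi_i(x)\big\langle(H_i-\nabla^2\phi(x_i))(x-x_i),x-x_i\big\rangle .$$
The function $\chi_i$ vanishes outside $B(x_i,e^{-\Lambda})$, and its derivatives of order $l=1,2$ are $O(\Lambda^{-1}\|x-x_i\|^{-l})$. On that ball the new Hessian is therefore $(1-\chi_i)\nabla^2\phi(x_i)+\chi_iH_i+O(\Lambda^{-1})$, and it equals $H_i$ at $x_i$. For large $\Lambda$ its norm is at most $M+\delta$ everywhere.

Approximate the new function within $\delta$ in $C^2(\overline B(0,1))$ by a polynomial, and remove the errors at the $x_i$ using a fixed Hermite interpolation basis. The Hessian of the result has norm at most $M+O(\delta)$ on $\overline B(0,1)$, which is less than $1$ for small $\delta$. $\square$

## 3. Nonconvergence of the GNM inside the classical ball

In this section $m=1$, $n=2$, $x^*=0$ and $L=1$, and $e_1,e_2$ is the standard basis. Given points $x_k$ with $x_k\ne x_{k+1}$ and numbers $\theta_k\ne0$, we use the data
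$$(x_*,f_*,g_*)=(0,0,e_1),\qquad g_k=\theta_k(x_k-x_{k+1}),\qquad f_k=\theta_k\|x_k-x_{k+1}\|^2. \tag{3.1}$$
Every function with these values and gradients satisfies
$$G(x_k)=x_k-f_kg_k/\|g_k\|^2=x_{k+1}.$$

**Theorem 3.1.** *Let $0<\delta<1/3$. There is a polynomial $f:\mathbb R^2\to\mathbb R$ with*
$$f(0)=0,\qquad\nabla f(0)=e_1,\qquad\|\nabla^2f\|<1\ \text{ on }\overline B(0,1),$$
*and there is a nonempty open set $U\subseteq B(0,2/3)$, such that every sequence generated by GNM from a point of $U$ stays in $B(0,2/3+\delta)$ and tends to a cycle of period two.*

**Proof.** *Step 1: the orbit.* Let $N=400$. For $0\le k\le N+2$, write $k'=\min\{k,N\}$ and set
$$b_k=2^{k'},\qquad p_k=b_k^2\Big(\frac1{12}-\frac{3(N-k')}{1280}\Big).$$
For $0\le k\le N+1$, set $c_k=(b_{k+1}-b_k)/4$. Thus $c_k=b_k/4$ for $k<N$, and $c_N=c_{N+1}=0$.

Let $\varepsilon>0$ be small, and let $q_k$ be numbers independent of $\varepsilon$, to be fixed in Step 2. Define
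$$a_k=\tfrac23+\varepsilon^2p_k,\quad \gamma_k=\tfrac13+\varepsilon^2q_k,\quad x_k=\big((-1)^ka_k,\ \varepsilon b_k\big),\quad\theta_k=\frac{(-1)^k\gamma_k}{a_k+a_{k+1}},$$
and take the data (3.1) for $0\le k\le N+1$. Then $x_{N+2}=x_N$. Since $p_0=-41/48$,
$$\|x_0\|^2=\tfrac49-\tfrac5{36}\varepsilon^2+O(\varepsilon^4). \tag{3.2}$$
Moreover,
$$g_k=\big(\gamma_k,\ -(-1)^k\varepsilon c_k+O(\varepsilon^3)\big),$$
$$(-1)^kf_k=\tfrac49+\varepsilon^2\big(\tfrac43q_k+\tfrac13(p_k+p_{k+1})+4c_k^2\big)+O(\varepsilon^4).$$
We shall show that all slacks (2.1) with $i\neq j$ are positive for small $\varepsilon$.

*Step 2: pairs containing the origin.* Put $(\zeta_k,\eta_k)=(S(*,k),S(k,*))$ for even $k$, and $(\zeta_k,\eta_k)=(S(k,*),S(*,k))$ for odd $k$. Substitution in (2.1) gives $\zeta_k=\varepsilon^2Z_k+O(\varepsilon^4)$ and $\eta_k=\varepsilon^2E_k+O(\varepsilon^4)$, where
$$\begin{aligned}
Z_k&=\tfrac23p_k-\tfrac13p_{k+1}-\tfrac23q_k+\tfrac14b_k^2-\tfrac12b_kc_k-\tfrac{17}4c_k^2,\\
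E_k&=\tfrac13p_{k+1}+\tfrac43q_k+\tfrac14b_k^2+\tfrac12b_kc_k+\tfrac{15}4c_k^2 .
\end{aligned}$$
The combination
$$2Z_k+E_k=\tfrac13(4p_k-p_{k+1})+\tfrac34b_k^2-\tfrac12b_kc_k-\tfrac{19}4c_k^2$$
does not involve $q_k$. It equals $(\frac{21}{64}-\frac1{320})b_k^2=0.325\,b_k^2$ for $k<N$, and $\frac56b_N^2$ for $k=N,N+1$. We may therefore choose $q_k$ so that
$$(Z_k,E_k)=\begin{cases}(0.115,\ 0.095)\,b_k^2,&k<N,\\ (\frac13,\ \frac16)\,b_N^2,&k=N,N+1.\end{cases}$$
In particular, $\zeta_k,\eta_k>0$ for small $\varepsilon$.

*Step 3: the other pairs.* With $v_k=e_1-g_k$, expanding (2.1) gives the identity
$$S(i,j)=S(i,*)+S(*,j)-\tfrac12\langle x_i+v_i,\,x_j-v_j\rangle. \tag{3.3}$$
Set
$$\begin{aligned}
y_k&:=x_k+(-1)^kv_k=\big((-1)^k\tfrac43+O(\varepsilon^2),\ \varepsilon(b_k+c_k)+O(\varepsilon^3)\big),\\
w_k&:=x_k-(-1)^kv_k=\big(O(\varepsilon^2),\ \varepsilon(b_k-c_k)+O(\varepsilon^3)\big).
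\end{aligned}$$
Then $\zeta_k+\eta_k=\frac12\langle y_k,w_k\rangle$.

Suppose first that $i$ is even and $j$ is odd. By (3.3),
$$S(i,j)=\eta_i+\eta_j-\tfrac12\langle y_i,y_j\rangle=\tfrac89+O(\varepsilon^2),$$
$$S(j,i)=\zeta_i+\zeta_j-\tfrac12\langle w_i,w_j\rangle=\varepsilon^2\big[Z_i+Z_j-\tfrac12(b_i-c_i)(b_j-c_j)\big]+O(\varepsilon^4).$$
The bracket is positive in each case:

- If $i,j<N$, then $b_i^2+b_j^2\ge\frac52b_ib_j$, so it is at least $(0.2875-\frac9{32})b_ib_j>0$.
- If exactly one index is at least $N$, it is at least $(\frac13-\frac3{16})b_N^2>0$.
- If $\{i,j\}=\{N,N+1\}$, it equals $\frac16b_N^2$.

Suppose next that $i\ne j$ have the same parity. By (3.3), $S(i,j)$ in the even case and $S(j,i)$ in the odd case are equal to
$$\begin{aligned}
\eta_i+\zeta_j-\tfrac12\langle y_i,w_j\rangle&=\eta_i-\eta_j-\tfrac12\langle y_i-y_j,w_j\rangle\\
&=\varepsilon^2\big[E_i-E_j-\tfrac12(b_j-c_j)(b_i+c_i-b_j-c_j)\big]+O(\varepsilon^4).
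\end{aligned}$$
Again the bracket is positive in each case:

- If $i,j<N$, it equals $(b_i-b_j)\big(0.095(b_i+b_j)-\frac{15}{32}b_j\big)$. For $b_i\ge4b_j$ both factors are positive, since $0.475>\frac{15}{32}$. For $b_i\le b_j/4$ both are negative.
- If $j<N\le i$, put $\beta=b_j/b_N\le\frac12$. The bracket divided by $b_N^2$ is $\frac16-0.095\beta^2-\frac38\beta(1-\frac54\beta)\ge\frac16-0.024-0.075>0$.
- If $i<N\le j$, put $\beta=b_i/b_N\le\frac12$. The bracket divided by $b_N^2$ is $0.095\beta^2-\frac16+\frac12(1-\frac54\beta)\ge\frac3{16}-\frac16>0$.

*Step 4: the polynomial.* There are finitely many pairs. Fix $\varepsilon$ so small that all these slacks are positive, all $x_k$ lie in $B(0,2/3+\delta)$, and $\|x_0\|<2/3$, as (3.2) permits. Since $|\theta_k|\to1/4$, we may apply Lemma 2.1 with $H_k=\theta_ke_2e_2^T$ for $k=N,N+1$, and with zero Hessians at the other points.

Writing $u=\nabla f/\|\nabla f\|$, we have
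$$G'=I-uu^T-\frac{f}{\|\nabla f\|^2}(I-2uu^T)\nabla^2f.$$
At $x_N$ and $x_{N+1}$ we have $u=e_1$ and $f/\|\nabla f\|^2=1/\theta_k$, so $G'=0$ there. Hence the cycle $\{x_N,x_{N+1}\}$ is attracting. Since $G^N(x_0)=x_N$ and $G$ is continuous on $B(0,1)$, a sufficiently small neighborhood of $x_0$ serves as $U$. $\square$

**Remark 3.1.** The construction exploits a resonance. The classical radius is attained by the cycle $\pm2/3$ of Newton's method for $\xi-\xi|\xi|/2$, and small deviations from this cycle grow by a factor $4$ at each step. Here the coordinate along the kernel doubles at each step, so its square also grows by a factor $4$. A small gain then accumulates linearly in $p_k/4^k$ and carries the orbit out of the ball.

**Remark 3.2.** On $D=B(0,1)$, the polynomial $f$ satisfies (H1), (H2) and (1.2) with $\kappa=0$. The map $(f(\xi_1,\xi_2),\xi_3,\dots,\xi_{m+1})$ gives the same failure for every $n>m$, and appending zero components gives rank deficient examples. Nor does it help to impose the Lipschitz condition on the whole space: Proposition 2.2, applied directly to the data above, gives a function with globally $1$-Lipschitz gradient whose orbit from $x_0$ enters the cycle.

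Theorem 3.1 gives no useful numerical margin below $2/3$. We close this section with an example that gives an explicit one. In it, GNM fails by leaving the domain.

**Example 3.1.** In (3.1) take
$$x_0=(0.66,\,0.089),\quad x_1=(-0.608,\,0.301),\quad x_2=(0.472,\,0.609),$$
$$x_3=(-0.25,\,0.89),\quad x_4=(0.02,\,1),$$
$$(\theta_0,\theta_1,\theta_2,\theta_3)=(0.26533,\ -0.3088,\ 0.428,\ -1.12).$$
The slacks $S(i,j)$ are terminating decimals. To two significant digits they are as follows.

| $i\backslash j$ | $*$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $*$ | – | $3.4\cdot10^{-6}$ | $1.6\cdot10^{-4}$ | $0.041$ | $0.075$ |
| $0$ | $1.8\cdot10^{-5}$ | – | $0.81$ | $0.15$ | $0.63$ |
| $1$ | $3.3\cdot10^{-3}$ | $7.9\cdot10^{-5}$ | – | $2.7\cdot10^{-4}$ | $2.2\cdot10^{-3}$ |
| $2$ | $0.010$ | $1.7\cdot10^{-4}$ | $0.61$ | – | $0.27$ |
| $3$ | $0.10$ | $0.089$ | $0.23$ | $3.4\cdot10^{-3}$ | – |

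Lemma 2.1 gives a polynomial satisfying (H1) and (H2) on $D=B(0,1)$ with $L=1$. Its orbit starts at $x_0$, where $\|x_0\|^2=0.443521<0.666^2$, and reaches $x_4\notin\overline D$. Hence $\rho_1,\rho_2\le0.666$.

## 4. Convergence balls of the GNM

We treat (H2) first. Write $A_*=F'(x^*)$ and replace $F$ by
$$x\mapsto L(A_*A_*^T)^{-1/2}F(x^*+x/L).$$
Note that $\|(A_*A_*^T)^{-1/2}w\|=\|A_*^\dagger w\|$, and that an invertible left factor does not change the GNM step where the derivative is surjective. We may therefore assume
$$F(0)=0,\qquad F'(0)F'(0)^T=I,\qquad F'\text{ is $1$-Lipschitz on }B(0,1). \tag{4.1}$$
By Proposition 2.1, $F'(x)$ is then surjective and $\|F'(x)^\dagger\|\le1/(1-\|x\|)$ on $B(0,1)$.

A step may increase the distance to $0$. The next lemma bounds the increase in terms of the length of the step. Put
$$P(t,s):=t^2+\frac{2t^2}{2-t^2}\,s(1+s)-s^2 .$$

**Lemma 4.1.** *Assume (4.1). If $t=\|x\|<1$ and $s=\|G(x)-x\|$, then $\|G(x)\|^2\le P(t,s)$.*

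**Proof.** We may assume $s>0$. Let $A=F'(x)$, $u=(x-G(x))/s$ and $\mu=s-\langle x,u\rangle$. Then $\|G(x)\|^2=t^2+2s\mu-s^2$, so it suffices to prove
$$\mu\le\frac{t^2(1+s)}{2-t^2}. \tag{4.2}$$

Since $u\in\operatorname{im}A^T$, there are a unit vector $w$ and $\sigma>0$ with $A^Tw=\sigma u$. The function $f=\langle w,F\rangle$ has a $1$-Lipschitz gradient, and
$$\|\nabla f(0)\|=1,\qquad\nabla f(x)=\sigma u,\qquad f(x)=\sigma s.$$
Hence $\sigma\mu=f(x)-\langle\nabla f(x),x\rangle\le t^2/2$, which gives (4.2) if $\sigma\ge1$.

Suppose $\sigma<1$. Let $v=\nabla f(0)-\sigma u$, so that $\|v\|\le t$. The point $z=(x-v)/2$ lies in $B(0,1)$, and Taylor's formula at $x$ and at $0$ gives
$$f(x)+\langle\sigma u,z-x\rangle-\tfrac12\|z-x\|^2\le f(z)\le\langle\nabla f(0),z\rangle+\tfrac12\|z\|^2 .$$
Rearranging yields Wells' inequality for the pair $0,x$:
$$\sigma\mu\le\tfrac12\langle v,x\rangle+\tfrac14(t^2-\|v\|^2). \tag{4.3}$$
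Define $W=(1-t^2)v/\sigma-t^2u$. Using $\|v+\sigma u\|=1$ to eliminate $\langle v,u\rangle$, we find
$$t^2-\|W\|^2=(1-t^2)(t^2-\|v\|^2)/\sigma^2\ge0 .$$
Multiplying (4.3) by $(1-t^2)/\sigma$ now gives
$$\begin{aligned}
(1-t^2)\mu&\le\tfrac12t^2\langle u,x\rangle+\tfrac12\langle W,x\rangle+\tfrac\sigma4(t^2-\|W\|^2)\\
&\le\tfrac12t^2(s-\mu)+\tfrac12t\|W\|+\tfrac14(t^2-\|W\|^2)\\
&\le\tfrac12t^2(1+s-\mu).
\end{aligned}$$
This is (4.2). $\square$

**Theorem 4.1.** *Suppose that (H2) holds. For each $x_0\in B(x^*,4/(7L))$, the sequence generated by GNM stays in $B(x^*,1/L)$ and converges to a zero of $F$.*

**Proof.** Assume (4.1), and write $t_k=\|x_k\|$ and $s_k=\|x_{k+1}-x_k\|$. As long as the iterates lie in $B(0,1)$, we have $\|F(x_{k+1})\|\le s_k^2/2$. Together with Lemma 4.1, this gives
$$t_{k+1}^2\le P(t_k,s_k),\qquad s_{k+1}\le\frac{s_k^2}{2(1-t_{k+1})}. \tag{4.4}$$

It suffices to reach an index with $t_k+2s_k<1$. Indeed, then $t_{k+1}\le t_k+s_k$ and $s_{k+1}\le s_k/2$, so $t_{k+1}+2s_{k+1}\le t_k+2s_k$. By induction the sequence converges in $B(0,1)$, and $F(x_k)\to0$.

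Let $\lambda=2t_0^2/(2-t_0^2)$, so that $\lambda<16/41$. If $t_k\le t_0$ and $s_k>16/25$, then
$$t_{k+1}^2-t_k^2\le s_k\big(\lambda-(1-\lambda)s_k\big)\le-\tfrac{16}{625}(16-41\lambda)<0 .$$
This cannot continue indefinitely. Some iterate therefore satisfies $t_k\le4/7$ and $s_k\le0.64$.

Put $T=\sqrt P$ and $V(t,s)=s^2/(2(1-T(t,s)))$. On the ranges used below, both functions increase with $t$. Define $\tau_j,\sigma_j$ by the following table. Its last two columns are upper bounds for $T(\tau_j,s)$ and $V(\tau_j,s)$ on $\sigma_{j+1}\le s\le\sigma_j$.

| $j$ | $\tau_j$ | $\sigma_j$ | $T\le$ | $V\le$ |
|---|---|---|---|---|
| 1 | 4/7 | 0.640 | 0.5841 | 0.4779 |
| 2 | 4/7 | 0.600 | 0.5949 | 0.4328 |
| 3 | 4/7 | 0.560 | 0.6114 | 0.3871 |
| 4 | 0.585 | 0.478 | 0.6411 | 0.3145 |
| 5 | 0.595 | 0.433 | 0.6597 | 0.2745 |
| 6 | 0.612 | 0.388 | 0.6872 | 0.2407 |
| 7 | 0.642 | 0.315 | 0.7267 | 0.1815 |
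| 8 | 0.660 | 0.275 | 0.7452 | 0.1484 |
| 9 | 0.688 | 0.241 | 0.7751 | 0.1292 |
| 10 | 0.727 | 0.182 | 0.8062 | 0.0855 |
| 11 | 0.746 | 0.149 | 0.8163 | 0.0605 |
| 12 | 0.776 | 0.130 | 0.8438 | 0.0541 |
| 13 | 0.807 | 0.086 | | |
| 14 | 0.817 | 0.061 | | |
| 15 | 0.844 | 0.055 | | |

Each bound is a single endpoint value, rounded up:

- For $j\le5$ we have $-0.4\le\partial_sP\le0$ on the interval, so $T$ is largest at $\sigma_{j+1}$. Also $0.57\le T\le0.66$ there, so $\partial_s\ln V=2/s+\partial_sP/(2T(1-T))>0$ and $V$ is largest at $\sigma_j$.
- For $6\le j\le12$ we have $\partial_sP>0$, so both functions are largest at $\sigma_j$.

Say that $x_k$ has level $j$ if $t_k\le\tau_j$ and $s_k\le\sigma_j$. We have found an iterate of level $1$. Let $x_k$ have level $j\le12$. If $s_k\le\sigma_{j+1}$, then it also has level $j+1$. Otherwise (4.4) and the table show that $x_{k+1}$ has level $j+3$. Hence some iterate has level $13$, $14$ or $15$, and in these three rows $\tau_j+2\sigma_j<1$. $\square$

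Under (H1) the linearized equation need not be solvable, and the second inequality in (4.4) is no longer available. Instead, we move the center of the ball along the solution set. Call $(z,R)$ *admissible* if (H1) holds with $x^*=z$ and $L=1/R$. Admissibility is preserved when $R$ is decreased. By Proposition 2.1, it also passes from $(z,R)$ to $(z',R')$ whenever $F(z')=0$, $R'>0$ and $\|z'-z\|+R'\le R$.

**Lemma 4.2.** *Let $(z,R)$ be admissible and let $\|x-z\|\le R/2$. Then there is an admissible pair $(z',R')$ such that*
$$\|z'-z\|+R'\le R,\qquad R'\le0.98R,\qquad\|G(x)-z'\|\le R'/2 .$$

**Proof.** The case $x=z$ is trivial. Otherwise decrease $R$ to $2\|x-z\|$ and rescale. We may then assume that $z=0$, $R=1$, $\|x\|=1/2$, that $A_*=F'(0)$ satisfies $\|A_*^\dagger\|=1$, and that $F'$ is $1$-Lipschitz on $B(0,1)$.

Let $A=F'(x)$, $y=G(x)$ and $T=\|y\|$. Decompose
$$x=p+\nu,\qquad F(x)-Ax=A\mu+r,$$
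with $p\in\ker A$, $\mu,\nu\in(\ker A)^\perp$ and $r\perp\operatorname{im}A$. Then $y=p-\mu$. Since $\|F(x)-Ax\|\le1/8$ and $\|A^\dagger\|\le2$,
$$2\|\mu\|^2+8\|r\|^2\le\tfrac18,\qquad T^2=\tfrac14-\|\nu\|^2+\|\mu\|^2\le\tfrac5{16}. \tag{4.5}$$
If $T^2\le0.24$, take $(z',R')=(0,0.98)$. From now on, assume $T^2>0.24$.

*Step 1: the component of $y$ orthogonal to $\ker A_*$.* Let $a=\|A_*^\dagger A_*y\|$. The Lipschitz curve
$$\tau\mapsto F(\tau x)+F'(\tau x)(y-\tau x),\qquad0\le\tau\le1,$$
joins $A_*y$ to $r$, and its speed is at most $\frac12\|y-\tau x\|$ almost everywhere. Also, since $A_*^\dagger=A_*^\dagger(A_*^\dagger)^TA_*^T$,
$$\|A_*^\dagger r\|\le\|A_*^Tr\|=\|(A_*-A)^Tr\|\le\tfrac12\|r\|.$$
Thus $a\le\frac12(J+\|r\|)$, where $J=\int_0^1\|y-\tau x\|\,d\tau$. Moreover,
$$J^2\le\int_0^1\|y-\tau x\|^2d\tau=\tfrac1{12}+\|\mu\|^2+\langle\mu,\nu\rangle\le\tfrac5{24}+2\|\mu\|^2-\tfrac12T^2 .$$
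The Cauchy–Schwarz inequality and (4.5) give
$$a^2\le\tfrac9{32}\big(J^2+8\|r\|^2\big)\le\tfrac3{32}-\tfrac9{64}T^2 .$$
In particular $a\le1/4$, and the projection $y_0$ of $y$ onto $\ker A_*$ satisfies
$$\|y_0\|^2\ge\tfrac{73}{64}T^2-\tfrac3{32}>0. \tag{4.6}$$

*Step 2: a new zero.* Let $\xi=\frac{\sqrt{63}}{32}\,y_0/\|y_0\|$, and let $Q$ be the closed ball of radius $1/32$ about $0$ in $(\ker A_*)^\perp$. For $\tau\in[0,1]$ and $\eta\in Q$ we have $\|\tau\xi+\eta\|\le1/4$. Hence
$$\eta\mapsto\eta-A_*^\dagger F(\tau\xi+\eta)=A_*^\dagger\big(A_*(\tau\xi+\eta)-F(\tau\xi+\eta)\big)$$
maps $Q$ into itself with Lipschitz constant at most $1/4$. Its fixed point $\eta(\tau)$ satisfies $\eta(0)=0$ and is $C^1$ in $\tau$ by the implicit function theorem.

Along the curve $\tau\xi+\eta(\tau)$ we have $A_*^\dagger F=0$. At each point of this curve, $A_*^\dagger F'$ is injective on $(\ker A_*)^\perp$. By the rank assumption, it therefore has the same rank as $F'$, and hence the same kernel. It follows that $F$ is constant along the curve. So $z'=\xi+\eta(1)$ is a zero with $\|z'\|\le1/4$.

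*Step 3: the distance to $z'$.* By (4.6) and $a\le1/4$,
$$\begin{aligned}
\|y-z'\|^2&\le\Big(\|y_0\|-\tfrac{\sqrt{63}}{32}\Big)^2+\Big(a+\tfrac1{32}\Big)^2\\
&\le T^2-\tfrac{\sqrt{63}}{16}\sqrt{\tfrac{73}{64}T^2-\tfrac3{32}}+\tfrac5{64}.
\end{aligned}$$
The last expression is convex in $T^2$. It is less than $0.108$ at $T^2=0.24$ and less than $0.137$ at $T^2=5/16$. Hence $\|y-z'\|^2<9/64$, and $(z',3/4)$ has the required properties. $\square$

**Theorem 4.2.** *Suppose that (H1) holds. For each $x_0\in B(x^*,1/(2L))$, the sequence generated by GNM stays in $B(x^*,1/L)$ and converges to a zero of $F$.*

**Proof.** Take $z_0=x^*$ and $2\|x_0-x^*\|<R_0<1/L$. Lemma 4.2 gives admissible pairs $(z_k,R_k)$ with $\|x_k-z_k\|\le R_k/2$ and $R_k\le0.98^kR_0$, such that the closed balls $\overline B(z_k,R_k)$ are nested. Both $x_k$ and $z_k$ converge to the common point of these balls. This point lies in $B(x^*,1/L)$, and it is a zero because every $z_k$ is. $\square$

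Theorems 4.1 and 4.2, together with Example 3.1, prove (1.3).
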